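# When can stationarity be tested from one realization of a Gaussian spatial process?

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A zero-mean Gaussian field with continuous covariance is observed once, on finer and finer lattices in a fixed cube of $\mathbb R^d$. We prove that exactly one of two things happens. Either its law is equivalent to that of a stationary Gaussian field, or there are tests, constructed for this field, whose power tends to one while their size tends to zero uniformly over all stationary Gaussian fields. No mixing, local stationarity or spectral density is assumed on either side.

Aliasing determines how far this dichotomy extends. If $M$ sites are drawn at random from a lattice of spacing $1/n\to0$, and errors are computed conditionally on the sites, it holds for all such fields if and only if $\log n=O(M)$. For the hypothesis of stationarity and isotropy in dimension at least two, it holds on all designs that become dense.

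We also construct a single lattice test, of level $\alpha$ for every stationary Gaussian field. Among nondegenerate fields whose spatial spectral representation has a smooth, elliptic, power-law amplitude, it detects every field that any test can detect. In the plane these include fields whose spatial spectrum is the same at all locations.

Key words: Aliasing, equivalence of Gaussian measures, fixed-domain asymptotics, isotropy, small-ball probability, spatial spectrum.

## 1 Introduction

Many spatial data sets consist of one realization on a bounded region. Following Matheron (1989), geostatisticians have often regarded stationarity as a modeling decision that such data cannot refute. Fuentes, in the report *Modeling and prediction of nonstationary spatial processes* (see also Fuentes, 2005), treated it as a hypothesis. She attached a spectrum to each location and compared the estimated spectra by an analysis of variance, extending Priestley and Subba Rao (1969).

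Two features of her setting motivate this article. The process lives on a continuous space and is seen through a lattice, so it is aliased. Also, the areas on which it is nearly stationary are geographic, and do not grow with the sample size. A comparison of two given areas can therefore improve only through finer sampling. This raises the question behind her test: which nonstationary processes can be told apart from *all* stationary ones in this way?

There is one obvious obstruction. If the law of the field is equivalent to a stationary law, no test is consistent. Otherwise a Gaussian field can be separated from each stationary Gaussian field individually. In general that is far from sufficient, because a valid test must also separate it from all mixtures of null laws (Kraft, 1955), and the null here ranges over all spectral measures.

Our main result is that on lattices the obvious obstruction is the only one, for every zero-mean Gaussian field with continuous covariance. On scattered sites a second obstruction appears, caused by aliasing, and we find the exact order of lattice spacing at which it sets in. The tests in these results depend on the alternative. For two broad classes of Fuentes' models we remove that dependence.

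Section 2 fixes the setting and reviews related work. Section 3 contains the dichotomy and Section 4 the single test. Section 5 treats Matérn and other examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Stationary and nonstationary processes

### 2.1 Hypotheses and spatial spectra

Let $D=[0,1]^d$, with interior $D^\circ$, and let $L_n=\{0,1/n,\dots,(n-1)/n\}^d$. The alternative $P$ is the law of a real zero-mean Gaussian field $Z$ on $D$ with continuous covariance $C$. Put
$$w(\delta)=\sup\{E(Z(x)-Z(y))^2:\ |x-y|_\infty\le\delta\}.$$
We call $P$ *Hölder* if $w(\delta)=O(\delta^\beta)$ for some $\beta>0$. We call it *essentially stationary* if it is equivalent (mutually absolutely continuous) to the law on $D$ of a zero-mean stationary Gaussian field on $\mathbb R^d$.

Stationary fields have constant mean and continuous covariance. Their second moments thus have the form $\int\cos\{\omega^T(x-y)\}\,dF(\omega)$, for an arbitrary finite spectral measure $F$. The null hypothesis $\mathcal H$ consists of all weakly stationary fields whose finite-dimensional laws are log-concave. It contains every stationary Gaussian field. For a finite design $X\subset D$, define
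$$r(X)=\inf_\psi\Big\{\sup_{P_0\in\mathcal H}E_{P_0}\psi+E_P(1-\psi)\Big\},\tag{1}$$
where $\psi$ ranges over tests based on $(Z(x))_{x\in X}$. Thus $r(X)=1$ means that no test has power above its size. All our lower bounds on $r$ use only Gaussian members of $\mathcal H$.

In Sections 4 and 5 we use Fuentes' representation
$$Z(x)=\int_{\mathbb R^d}e^{ix^T\omega}\phi_x(\omega)\,dY(\omega),\qquad x\in\mathbb R^d.\tag{2}$$
Here $Y$ is a Hermitian Gaussian measure with orthogonal increments, $E|dY|^2=d\mu$, and $\phi_x(-\omega)=\overline{\phi_x(\omega)}$. The *spatial spectrum* at $x$ is $|\phi_x|^2d\mu$.

The letters $K$ and $c$ denote positive constants that may change from line to line.

### 2.2 Relation to other approaches

Tests of stationarity are usually calibrated by limit theorems on a growing domain, under weak dependence. Examples are Paparoditis (2009) and Preuß, Vetter and Dette (2013) in time, and Jun and Genton (2012) and Bandyopadhyay and Subba Rao (2017) in space. On a fixed interval, Brutsche and Riepl (2026) give sharp tests for the narrower hypothesis of constant volatility.

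The fixed-domain theory of Gaussian fields compares laws within a specified family. For the Matérn family see Zhang (2004), Anderes (2010) and Pillai (2026). Bolin and Kirchner (2023) treat nonstationary Whittle–Matérn fields. Castruccio (2026) shows that two stationary spectra with power-law expansions give equivalent laws exactly when the expansions agree to relative order $d/2$. The same order appears in Theorem 3(iii), whose equivalence half is an argument of this familiar kind. The new difficulty is that our null is not confined to any such family.

The closest result to Theorem 1 that we know is the quadratic lifting of Juditsky and Nemirovski (2016). It uses convexity and quadratic statistics, but assumes a known upper bound on the covariance matrices. Stationarity supplies no such bound, and we replace it by the small-ball inequality of Carbery and Wright (2001).

Several other ingredients have known sources. That random sampling counteracts aliasing goes back to Shapiro and Silverman (1960). The product in Lemma 3 is the one used by Bohr and Jessen (1932) to prove Kronecker's theorem. Independence of frequency bands underlies the surrogate data of Theiler et al. (1992), and our supermartingale is from de la Peña (1999). Lassas, Päivärinta and Saksman (2008) recover the leading symbol of a covariance from one realization in a scattering problem.

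## 3 Detectable nonstationarity

### 3.1 Finite designs

Write $\|\cdot\|_2$ for the Frobenius norm and $\preceq$ for the semidefinite order. For $R\ge1$, say that $T$ is *$R$-close* to a covariance matrix $\Sigma$ if, for some symmetric $B$,
$$T=\Sigma^{1/2}B\Sigma^{1/2},\qquad\|B-I\|_2\le R,\qquad B\succeq I/R.\tag{3}$$

**Theorem 1**

*Let $\Sigma$ be a covariance matrix and $\mathcal K$ a convex set of covariance matrices of the same dimension. Let $R_*\in[1,\infty]$ be the infimum of the $R$ for which some member of $\mathcal K$ is $R$-close to $\Sigma$. Let $r$ be the risk (1) for the alternative $N(0,\Sigma)$, when the null consists of all log-concave laws with second-moment matrix in $\mathcal K$. Then*
$$\tfrac12\exp(-R_*^{5/2}/2)\le r\le K R_*^{-1/3},$$
*where $K$ is an absolute constant.*

The dimension does not appear. The set $\mathcal K$ may be unbounded, and $\Sigma$ may be singular. The lower bound comes from individual Gaussian null laws. Hence, if every two-point problem is uniformly easy, one test solves them all.

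### 3.2 Aliasing and the dichotomy

The stationary covariance matrices on a design form a convex set, so Theorem 1 applies to (1). It remains to decide whether stationary fits on a sequence of designs converge to a stationary fit on $D$. They need not, because their spectral mass can escape to very high frequencies that the design aliases to slowly varying functions.

In parts (ii) and (iii) below, $X_M$ consists of $M$ independent uniform draws from $L_n$, where $n=n_M\to\infty$. The value $n=\infty$ is allowed and means uniform draws from $D$. The risk (1) is computed given the sites.

**Theorem 2**

*Let $P$ range over the zero-mean Gaussian laws on $D$ with continuous covariance. If $P$ is essentially stationary, then $r(X)$ is bounded away from zero over all designs. In the other direction:*

- *(i) If $P$ is not essentially stationary, then $r(L_n)\to0$.*

- *(ii) The convergence $r(X_M)\to0$ in probability holds for every $P$ that is not essentially stationary if and only if $\log n_M=O(M)$.*

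- *(iii) It holds for every such $P$ that is Hölder if $\log n_M=o(M\log M)$. Suppose instead that $\log n_M/(M\log M)\to\infty$. Then $r(X_M)=1$ with probability tending to one for every field $Z_0(\Phi(x))$, where $Z_0$ is a stationary Matérn field and $\Phi:D\to\mathbb R^d$ is bi-Lipschitz. Some of these fields are not essentially stationary.*

- *(iv) Let $d\ge2$, and restrict $\mathcal H$ to its members with isotropic covariance. Along any designs whose fill distance in $D$ tends to zero, the risk tends to zero if and only if $P$ is not equivalent to a zero-mean stationary isotropic Gaussian law.*

Part (ii) says that the number of digits in the coordinates may grow linearly with the number of sites, and no faster. Almost all of a lattice may therefore be missing. By part (iii), however, on sites drawn uniformly from $D$ any useful test against a deformation must restrict the null spectrum. By part (iv), isotropy is one restriction that suffices.

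## 4 Test for non-stationarity

We now describe a test on $L_n$ that does not depend on the alternative. As in Fuentes' test, it compares the energy of a frequency band in two subregions. The comparison is repeated over octaves, which serve as independent replicates under any stationary Gaussian law.

A *probe* $\pi$ consists of the following.

1. Two closed cubes $U$ and $V=U+v$ in $D^\circ$, parallel to the axes, with rational vertices.
2. A band $\chi(\omega)=\chi_+(\omega)+\chi_+(-\omega)$. Here $\chi_+(\omega)=\exp\{-1/(\rho^2-|\omega-\omega_0|^2)\}$ for $|\omega-\omega_0|<\rho$, and $\chi_+=0$ elsewhere. The parameters are rational, with $0<3\rho<|\omega_0|\le3$.
3. A positive integer $m$, a gain $\gamma\in\{1,2^{d/2}\}$ and a rational $\tau\in(0,1]$.

There are countably many probes. The functions $\chi_j=\chi(2^{-j}\cdot)$, $j\ge1$, have disjoint supports. Let $g_j(u)=(2\pi)^{-d}\int e^{iu^T\omega}\chi_j(\omega)d\omega$.

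Put $U_n=U\cap L_n$, $V_n=U_n+\lfloor nv\rfloor/n$ and $\delta=\frac12\operatorname{dist}(U\cup V,\partial D)$. Enumerate the probes. A probe is used once $n$ exceeds its index, $U_n$ is nonempty, and $V_n$ lies in $D$ at distance at least $\delta$ from $\partial D$. For $2^{j+1}\le n$, let $A_j$ and $B_j$ be the root mean squares over $U_n$ and $V_n$ of
$$\hat Z_j(x)=n^{-d}\sum_{y\in L_n}g_j(x-y)Z(y).$$
For a scale $t>0$, define
$$W_j=\operatorname{clip}\Big(\gamma^j\frac{A_j-B_j}{A_j+B_j+t2^{-mj}}\Big),\tag{4}$$
where clip truncates to $[-1,1]$. The edge effect is controlled by
$$\lambda_j=\sup_{n\ge2^{j+1}}n^{-d}\sum_{u\in\mathbb Z^d/n,\ |u|\ge\delta}|g_j(u)|,\qquad\ell_\pi=8\sum_j\gamma^j2^{mj}\lambda_j.$$
Since $\chi$ is smooth, $\lambda_j$ decays faster than every power of $2^{-j}$, and so $\ell_\pi<\infty$.

Fix $0<\alpha<1$. Let $K_0$ be a power of two with $K_0\ge2(K_1+1)/\alpha$, where $K_1$ is the absolute constant in (7) below. Let $\hat\sigma^2$ be the mean of $Z^2$ over $L_n$, and accept if it is zero. Otherwise let $t$ be the least number of the form $2^k$, $k\in\mathbb Z$, with $t\ge K_0\hat\sigma$. Choose $\alpha_\pi>0$ with $\sum_\pi\alpha_\pi\le\alpha/(8\log_2K_0+4)$. **Reject stationarity** if, for some probe in use and some $J$ with $2^{J+1}\le n$,
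$$\sum_{j\le J}\big(\tau W_j-\tfrac12\tau^2W_j^2\big)\ge\log(1/\alpha_\pi)+\ell_\pi/\alpha_\pi.\tag{5}$$

We consider two classes of models (2). The first allows atoms, gaps and singular components in the spectrum.

A.1 The measure $\mu$ is finite. Every $\partial_x^\beta\phi_x(\omega)$, including $\phi$ itself, is bounded.

A.2 For a continuous function $a$, we have $\phi_x(\omega)-a(x,\omega/|\omega|)\to0$ as $|\omega|\to\infty$, uniformly in $x\in D$.

A.3 There is a unit vector $\theta$ such that $|a(\cdot,\theta)|$ is not constant on $D$, and $\mu$ has an infinite moment of some order on each open cone containing $\theta$.

The second class consists of power-law models. A smooth function $b(x,\omega)$ is a *classical symbol of order $o$* if its derivatives are bounded for $|\omega|\le1$ and there are terms $b_k$, homogeneous of degree $o-k$ in $\omega$, such that
$$\partial_x^\beta\partial_\omega^{\beta'}\Big(b-\sum_{k<N}b_k\Big)=O(|\omega|^{o-N-|\beta'|}),\qquad|\omega|\ge1,$$
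uniformly in $x$, for all $N\ge0$, $\beta$ and $\beta'$.

B.1 The measure $\mu$ is Lebesgue measure, and $\phi_x(\omega)=(1+|\omega|^2)^{-s(x)/2}b(x,\omega)$. The function $s$ and all its derivatives are bounded, and $\inf s>d/2$.

B.2 The function $b$ is a classical symbol of order zero, with $b_0(x,\omega)\neq0$ for $x\in D$ and $\omega\ne0$.

If $s$ is constant on $D$, we take it constant everywhere, which does not change $Z$ on $D$. Then $C(x,y)=\int e^{i(x-y)^T\omega}p(x,\omega)d\omega$ for a classical symbol $p$ of order $-2s$. Its terms $p_0,p_1,\dots$ are obtained by collecting degrees in
$$p\sim\sum_\beta\frac1{\beta!}\,\partial_\omega^\beta\big\{\phi\,(-i\partial_x)^\beta\bar\phi\big\}\tag{6}$$
(Hörmander, 1985, Section 18.1). The last condition is nondegeneracy, stated in the Sobolev norm.

B.3 If $s$ is constant on $D$, then $\operatorname{var}\int uZ\ge c\|u\|_{H^{-s}}^2$ for all $u\in C_c^\infty(D^\circ)$.

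**Theorem 3**

*The test (5) has the following properties.*

- *(i) For every $n$ and every stationary Gaussian field, it rejects with probability at most $\alpha$.*

- *(ii) Under A.1–A.3, its power tends to one as $n\to\infty$.*

- *(iii) Under B.1–B.3, the following are equivalent:*

  *(a) its power tends to one;*

  *(b) $P$ is not essentially stationary;*

  *(c) either $s$ varies on $D$, or $s$ is constant on $D$ and some $p_k(x,\cdot)$ with $k\le d/2$ varies with $x\in D$.*

  *The implications (c) $\Rightarrow$ (a) $\Rightarrow$ (b) do not need B.3.*

## 5 Application

**Uniform modulation.** Let $Z(x)=a(x)Z_0(x)$, with $a$ smooth, positive and not constant on $D$. Let $Z_0$ be any zero-mean stationary Gaussian field that is not infinitely differentiable in mean square. Its spectral measure has an infinite moment, so A.3 holds by compactness of the sphere. The test is therefore consistent, with no further condition on the spectrum of $Z_0$.

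**Matérn spectra.** Fuentes' parametric model has spatial spectral density
$$f_x(\omega)=\eta(x)\{\kappa(x)^2+|\omega|^2\}^{-\nu(x)-d/2}.$$
Take $\phi=f^{1/2}$. Let the three parameter functions be bounded, bounded away from zero, and have bounded derivatives of all orders. If $\nu$ or $\eta$ varies on $D$, the test is consistent. If both are constant, then $s=\nu+d/2$, $p_1=0$ and $p_2=-s\eta\kappa(x)^2|\omega|^{-2s-2}$.

A varying range is thus detected when $d\ge4$. When $d\le3$ and B.3 holds, no test on $D$ detects it consistently, even though it makes the variance depend on location. Condition B.3 holds if $\kappa$ is close enough to a constant in finitely many derivatives, since the operator norms involved are controlled by finitely many symbol seminorms.

**The phase.** Suppose $s$ is constant and the leading term of $\phi$ is $f_0(\omega)^{1/2}e^{i\vartheta(x,\omega)}$. Let $f_1$ be the second term in the expansion of $|\phi|^2$. Then (6) gives
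$$p_1=f_1-\operatorname{div}_\omega(f_0\nabla_x\vartheta).$$
For example, let $h$ be smooth and compactly supported, with $h(x)=x_1^2/2$ on $D$, and take
$$\phi_x(\omega)=(1+|\omega|^2)^{-s/2}\exp\{i\varepsilon h(x)\omega_1(1+|\omega|^2)^{-1/2}\}.$$
The spatial spectrum does not depend on $x$, so it satisfies the null model of Fuentes' analysis of variance. Yet $p_1=-\varepsilon x_1\partial_{\omega_1}(\omega_1|\omega|^{-2s-1})$. For small $\varepsilon\ne0$, this field is essentially stationary when $d=1$, and is detected by (5) when $d\ge2$. In the plane, the spatial spectrum alone does not determine whether nonstationarity is visible.

## 6 Conclusions and final remarks

For zero-mean Gaussian fields with continuous covariance on a cube, stationarity can be refuted from lattice data exactly when the law is not equivalent to a stationary Gaussian one. Two restrictions in our results cannot simply be dropped. In the following examples $\xi$ is standard normal.

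First, the null needs some distributional assumption. The field $\xi e^{x_1}$ is not essentially stationary, since an equivalent law lives on the same line and so has nonconstant variance. But it is not singular to the strictly stationary field $\xi\exp\{(x_1+u)\bmod2\}$, with $u$ independent and uniform on $[0,2]$.

Second, no single test covers all the alternatives of Theorem 2. For the same reason as above, none of the fields $\xi(a\cos x_1+b\sin x_1)$ with $(a,b)\ne0$ is essentially stationary. Averaging over standard normal $(a,b)$ gives a mixture of stationary Gaussian laws, so the average power of any test is at most its size.

The constants in (5) are conservative, and we claim no rates or practical calibration. We have not treated Hölder fields when $\log n$ is of exact order $M\log M$. Nor have we treated the null hypothesis of uniform modulation with an unknown modulating function, whose covariances do not form a convex set.

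## Appendix: Proofs

We use two published results throughout.

*Small balls* (Carbery and Wright, 2001, Theorem 8). There is an absolute constant $K_1$ such that, for every log-concave law in any dimension and every polynomial $Q$ of degree at most two with $E|Q|>0$,
$$\Pr(|Q|\le u)\le K_1(u/E|Q|)^{1/2}.\tag{7}$$

*The Feldman–Hájek theorem* (Bogachev, 1998, Theorems 2.7.2 and 6.4.6). Two zero-mean Gaussian laws are either equivalent or mutually singular. They are equivalent exactly when their covariance forms define equivalent norms and differ by a Hilbert–Schmidt form relative to either norm.

### Proof of Theorem 1:

Suppose (3) holds, and let $b_i$ be the eigenvalues of $B$. Then
$$\frac{1+b_i}{2\sqrt{b_i}}=1+\frac{(1-\sqrt{b_i})^2}{2\sqrt{b_i}}\le\exp\{\sqrt R(1-b_i)^2/2\}.$$
So the Hellinger affinity of $N(0,I)$ and $N(0,B)$ is at least $\exp(-R^{5/2}/4)$. The sum of the errors of any test is at least half the squared affinity. Applying $\Sigma^{1/2}$ to the data cannot reduce it. This gives the lower bound.

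For the upper bound we may assume $R_*>1$. Fix $1\le R<R_*$. Our test rejects only if the data lie in the range of $\Sigma$. If the range of a null matrix $T$ is not contained in that of $\Sigma$, this event has probability zero, by (7) applied to a suitable linear form. Discard such $T$. What remains is convex, and if nothing remains we are done. After whitening on the range we may assume $\Sigma=I$.

The convex set $\mathcal K_1=\{T\in\mathcal K:\|T-I\|_2\le R\}$ is disjoint from $\{T:T\succeq I/R\}$. A separating functional is bounded below on the latter set, and is therefore positive semidefinite. Hence there is $G\succeq0$ with
$$\operatorname{tr}G=1,\qquad\operatorname{tr}(GT)\le1/R\quad(T\in\mathcal K_1).$$
It follows that the convex set $\mathcal K_2=\{T\in\mathcal K:\operatorname{tr}(GT)>1/R\}$ is disjoint from the ball $\|T-I\|_2\le R$. A second separation gives a symmetric $A$ with
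$$\|A\|_2=1,\qquad\operatorname{tr}\{A(T-I)\}\ge R\quad(T\in\mathcal K_2).$$
If either set is empty, choose the corresponding normalized matrix arbitrarily. Reject the null when
$$Z^TGZ\ge R^{-2/3}\quad\text{and}\quad|Z^TAZ-\operatorname{tr}A|\le R^{1/5}.$$

Under $N(0,I)$, the first inequality fails with probability at most $K_1R^{-1/3}$, by (7). The second fails with probability at most $2R^{-2/5}$, by Chebyshev's inequality.

Under a null law with $T\notin\mathcal K_2$, the first holds with probability at most $R^{-1/3}$, by Markov's inequality. If $T\in\mathcal K_2$, then $E|Z^TAZ-\operatorname{tr}A|\ge R$, so by (7) the second holds with probability at most $K_1R^{-2/5}$. Let $R\uparrow R_*$. ∎

### Proof of Theorem 2:

If $P$ is equivalent to a null law $P_0$, then $r(X)\ge1-\|P-P_0\|_{TV}>0$ for every $X$. For the rest we need three lemmas.

**Lemma 1.** *Fix $R$, and take designs $X_k$ with fill distance tending to zero. Suppose that on $X_k$ the stationary covariance with spectral measure $F_k$ is $R$-close to $C$. Then*
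$$\int|1-e^{i\omega^T(x-y)}|^2dF_k(\omega)\le(1+R)\,w(|x-y|_\infty),\qquad x,y\in X_k.\tag{8}$$
*If $(F_k)$ is tight, then $P$ is equivalent to the zero-mean stationary Gaussian law given by a weak subsequential limit of $(F_k)$.*

*Proof.* Relation (3) implies $T\preceq(1+R)\Sigma$. This gives (8) and bounds the total masses of the $F_k$. Under tightness, a subsequence converges weakly to some $F$, and its covariances converge locally uniformly.

Relation (3) passes to principal submatrices. Indeed, if $J$ selects coordinates, then $J\Sigma^{1/2}=(J\Sigma J^T)^{1/2}O$ with $OO^T=I$, and $OBO^T$ inherits both bounds. In a fixed dimension (3) also passes to limits, because the admissible $B$ form a compact set.

Approximate any finite subset of $D$ by sites of $X_k$. We find that the covariance of $F$ is $R$-close to $C$ on that subset. By the lower bound in Theorem 1, tests between the two Gaussian laws based on finitely many sites have risk bounded away from zero. The laws are therefore not singular, so they are equivalent. ∎

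Write $\Lambda_H(u)=\sum_{|k|<H}(1-|k|/H)e^{iku}\ge0$ for the Fejér kernel. Let $[\omega]$ be the sup-norm distance from $\omega$ to $2\pi n\mathbb Z^d$.

Divide $[0,1)^d$ into $q^d$ equal half-open cubes, called cells, with $q\le n<\infty$. Each has at least $n/(2q)$ lattice nodes per side. If $x,y$ are independent and uniform on the nodes of one cell, summing a geometric series gives
$$0\le E\cos\{\omega^T(x-y)\}=|Ee^{i\omega^Tx}|^2\le(2\pi q/[\omega])^2.\tag{9}$$

**Lemma 2.** *Let $q^d\le M/2$ and $4\pi q\le\Omega\le\pi n<\infty$, and let $H\ge8$ be an integer. Except with probability*
$$(K\Omega H)^d(8/H)^{M/8}+KH^{2d+1}e^{-M/32},\tag{10}$$
*where $K$ depends only on $d$, there are differences $h_1,\dots,h_N$ of sites of $X_M$, with $|h_l|_\infty\le1/q$, such that*
$$S(\omega):=\Big(\frac1N\sum_l|1-e^{i\omega^Th_l}|^2\Big)^{1/2}\ge\frac1{4H}\qquad\text{whenever }4\pi q\le|\omega|_\infty\le\Omega.$$

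*Proof.* Condition on the cell containing each site, and pair off the sites within cells in order of their indices. This gives $N\ge(M-q^d)/2\ge M/4$ independent differences, each satisfying (9).

In the stated frequency region, take a maximal $q/(5dH)$-separated set for the sup norm. It has at most $(K\Omega H)^d$ points. Since $S$ is $(d/q)$-Lipschitz, it suffices to show $S\ge0.45/H$ at these points.

Suppose first that $[k\omega]\ge2\pi qH$ for all $1\le k<H$. By (9), $E\Lambda_H(\omega^Th_l)\le1+1/H$. Also $\Lambda_H(u)\ge0.9H$ for $|u|\le1/H$. So $\omega^Th_l$ is within $1/H$ of $2\pi\mathbb Z$ with probability at most $2/H$. The probability that this happens for at least half of the indices is at most $2^N(2/H)^{N/2}\le(8/H)^{M/8}$. Outside that event, $S(\omega)\ge\sqrt2/(\pi H)\ge0.45/H$.

Each remaining point lies within $2\pi qH/k$ of $(2\pi n/k)\mathbb Z^d$, for some $k<H$. For a given $k$, at most $(k+3)^d$ centers are needed, each accounting for at most $(KH^2/k)^d$ points. So at most $KH^{2d+1}$ points remain. At each of them $[\omega]=|\omega|_\infty\ge4\pi q$, and (9) gives $E(1-\cos\omega^Th_l)\ge3/4$. By Hoeffding's inequality, $S(\omega)^2\ge1/2$ except with probability $e^{-N/8}$. A union bound finishes the proof. ∎

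**Lemma 3.** *Let $H\ge2$. Suppose the first coordinates $z_1,\dots,z_M$ of the sites satisfy no relation $\sum l_iz_i=0$ with integers $|l_i|\le H$, not all zero. Then for all real $\vartheta_1,\dots,\vartheta_M$, the matrix*
$$\big(\cos(\vartheta_i-\vartheta_j)\big)_{i,j}+\varepsilon_HI,\qquad\varepsilon_H=(1-1/H)^{-2}-1\le6/H,$$
*is a limit of stationary covariance matrices on these sites.*

*Proof.* Put spectral mass on the points $(u,0,\dots,0)$, $0\le u\le\Omega$, with density $\Omega^{-1}\prod_i\Lambda_H(uz_i-\vartheta_i)$. Integrate $e^{-iu(z_j-z_k)}$ against it, expand the product, and let $\Omega\to\infty$. By hypothesis exactly one term survives. It equals $1$ if $j=k$, and $(1-1/H)^2e^{-i(\vartheta_j-\vartheta_k)}$ otherwise. Take real parts and rescale. ∎

**Proof of part (i):**

Suppose $r(L_n)\not\to0$. By Theorem 1, along a subsequence there are stationary covariances that are $R$-close to $C$ on $L_n$, with $R$ fixed. Fold their spectral measures $F_n$ into $[-\pi n,\pi n]^d$, which changes nothing on $L_n$. Average (8) over all pairs of nodes in one cell. By (9),
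$$\tfrac32F_n\{|\omega|_\infty\ge4\pi q\}\le(1+R)\,w(1/q).$$
Since $w(1/q)\to0$, the sequence is tight. By Lemma 1, $P$ is essentially stationary.

**Proof of part (ii):**

Let $\log n=O(M)$. Fix $H$ so large that (10), with $\Omega=\pi n$, tends to zero. This choice does not depend on $q$.

Suppose $r(X_M)\not\to0$ in probability. By Theorem 1, there are $R$ and $c>0$ such that, for infinitely many $M$, an $R$-close stationary covariance exists on $X_M$ with probability at least $c$. We can therefore choose deterministic designs carrying such covariances, where the $k$th design has fill distance at most $1/k$ and satisfies the conclusion of Lemma 2 for all $q\le k$. For the folded spectral measures, (8) gives
$$F_k\{4\pi q\le|\omega|_\infty\le\Omega\}\le16H^2(1+R)\,w(1/q),\qquad q\le k.\tag{11}$$
They are tight, and by Lemma 1 $P$ is essentially stationary.

Conversely, suppose $\log n/M\to\infty$ along a subsequence, to which we restrict. Put
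$$H_M=\min\{2^M,\lfloor n^{1/(2M)}/3\rfloor\}\to\infty,$$
and discard initial terms so that $H_M\ge2$. Each nontrivial integer relation among the first coordinates has probability at most $1/n$. Hence the hypothesis of Lemma 3 fails with probability at most $(2H_M+1)^M/n\le n^{-1/2}$. Also, the sites are pairwise at least $M^{-3}$ apart, except with probability $O(1/M+M^2/n)$. Call a design *good* if it has both properties.

Let $\Psi$ be a smooth correlation function vanishing for $|h|\ge1$. Define $\bar\varepsilon_k=\sup_{M\ge k}\varepsilon_{H_M}$, which decreases to zero, and
$$C_0(h)=\sum_{k\ge1}(\bar\varepsilon_k-\bar\varepsilon_{k+1})\Psi(k^3h),\qquad w_0(\delta)=\delta+2\sup_{|h|\le\delta}\{C_0(0)-C_0(h)\}.$$
Let $P$ have the continuous covariance
$$C(x,y)=C_0(x-y)+\cos\{\vartheta(x)-\vartheta(y)\},\qquad\vartheta(x)=w_0(\min\{|x|,1/2\})^{1/4}.$$
On a good design, the terms of $C_0$ with $k\ge M$ contribute exactly $\bar\varepsilon_MI$. The identity is itself a stationary covariance matrix there. By Lemma 3, the covariance matrix of $P$ is thus a limit of stationary ones. It is nonsingular, so the corresponding Gaussian laws converge in total variation. Hence $r(X_M)=1$.

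It remains to see that $P$ is not essentially stationary. With $\mathbf e=(1,0,\dots,0)$, put $I_1=Z(\delta\mathbf e)-Z(0)$ and $I_2=Z(\mathbf e)-Z((1-\delta)\mathbf e)$. For small $\delta$, $\operatorname{var}I_1\ge c\,w_0(\delta)^{1/2}$ and $\operatorname{var}I_2\le w_0(\delta)$. Therefore
$$P\{|I_1|>w_0(\delta)^{3/8}>|I_2|\}\to1\qquad(\delta\to0).$$
The same would hold under any equivalent law. Under a stationary Gaussian law this is impossible, since $I_1$ and $I_2$ have the same distribution.

**Proof of part (iii):**

Let $w(\delta)=O(\delta^\beta)$ and $\log n=o(M\log M)$. By passing to subsequences and using part (ii), we may assume $n\ge e^M$. Repeat the argument leading to (11), with two applications of Lemma 2.

First take $q=q_M=\lfloor M^{1/(2d)}\rfloor$, $H=\lceil M^{\beta/(8d)}\rceil$ and $\Omega=\pi n$. Then (10) tends to zero, and the spectral mass beyond $4\pi q_M$ is $O(H^2q_M^{-\beta})\to0$. Next take $H=9$, $\Omega=4\pi q_M$ and each fixed $q$. Again (10) tends to zero, and (11) controls the intermediate frequencies. Tightness follows, and Lemma 1 applies.

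Now let $\log n/(M\log M)\to\infty$, so that $H_M$ grows faster than every power of $M$. The Matérn density satisfies $f(\omega)\ge c(1+|\omega|)^{-2\nu-d}$. On a good design, the points $\Phi(x_i)$ are at least $\delta=cM^{-3}$ apart. The spectral density $f_\delta$ of $\Psi(\cdot/\delta)$ satisfies
$$f_\delta(\omega)\le K\delta^d(1+\delta|\omega|)^{-2\nu-d}\le K\delta^{-2\nu}f(\omega).$$
So $f-\varepsilon f_\delta\ge0$ for some $\varepsilon\ge cM^{-6\nu}$, and the covariance matrix of the data is
$$\varepsilon I+\int\big(\cos\{\omega^T\Phi(x_i)-\omega^T\Phi(x_j)\}\big)_{i,j}\,(f-\varepsilon f_\delta)(\omega)\,d\omega.$$
For large $M$ we have $\varepsilon\ge\varepsilon_{H_M}\int f$. By Lemma 3, this nonsingular matrix lies in the closure of the convex cone of stationary covariance matrices. Hence $r(X_M)=1$.

For an example, let $Z_0$ have covariance $e^{-|h|}$ and let $\Phi(x)=(x_1+x_1^2,x_2,\dots,x_d)$. The dyadic quadratic variations along the two halves of the segment $[0,\mathbf e]$ converge in probability to $3/2$ and $5/2$. This persists under an equivalent law and is incompatible with stationarity.

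**Proof of part (iv):**

An isotropic covariance has a rotation invariant spectral measure, and equals $\int\Upsilon(|\omega||h|)\,dF(\omega)$, where $\Upsilon(u)$ is the average of $\cos(u\theta_1)$ over the unit sphere. For $d\ge2$ we have $\sup_{u\ge1}\Upsilon(u)<1$.

If the risk does not tend to zero, Theorem 1 gives $R$-close isotropic covariances along a subsequence. For each small $\delta$, the designs eventually contain two sites at a distance between $\delta/2$ and $\delta$. Then (8) gives $F_k\{|\omega|\ge2/\delta\}\le K(1+R)w(\delta)$. So Lemma 1 applies, and the limit is rotation invariant. ∎

### Proof of Theorem 3:

For $u>0$ and $A,B\ge0$, write $h_u(A,B)=(A-B)/(A+B+u)$. Since $|h_u|\le1$,
$$|h_u(A,B)-h_u(A',B')|\le\frac{2(|A-A'|+|B-B'|)}{A'+B'+u}.\tag{12}$$

**Proof of part (i):**

Let $\sigma^2=EZ(0)^2$, which we may assume positive. By (7) and Markov's inequality, $\sigma/K_0\le\hat\sigma\le K_0\sigma$ except with probability $\alpha/2$. On this event $\sigma\le t<2K_0^2\sigma$, which leaves at most $2\log_2K_0+1$ values of $t$. It therefore suffices to show that, for a fixed probe and a deterministic $t\ge\sigma$, (5) holds for some $J$ with probability at most $2\alpha_\pi$.

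Define $Z_j^\circ$ like $\hat Z_j$, but sum over all of $\mathbb Z^d/n$. Define $A_j^\circ,B_j^\circ,W_j^\circ$ accordingly. By Poisson summation, the transfer function of this filter on $[-\pi n,\pi n]^d$ is $\chi_j$. These functions have disjoint supports and vanish at zero. So the $Z_j^\circ$ are independent zero-mean stationary Gaussian lattice fields.

Each is invariant in law under the point reflection of the lattice that exchanges $U_n$ and $V_n$. Thus the $W_j^\circ$ are independent and symmetric. Since $\cosh u\le e^{u^2/2}$, the exponential of the sum in (5), formed from the $W_j^\circ$, is a nonnegative supermartingale starting at one. By the maximal inequality, it reaches $1/\alpha_\pi$ with probability at most $\alpha_\pi$.

Minkowski's inequality bounds both $E|A_j-A_j^\circ|$ and $E|B_j-B_j^\circ|$ by $\sigma\lambda_j$. By (12), $E|W_j-W_j^\circ|\le4\gamma^j2^{mj}\lambda_j$. The summand in (5) is 2-Lipschitz in $W_j$. So the largest difference between the two sequences of partial sums has expectation at most $\ell_\pi$. It reaches $\ell_\pi/\alpha_\pi$ with probability at most $\alpha_\pi$.

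**A criterion for consistency:**

Under either set of assumptions, $\sup_x|\partial_x^\beta\phi_x|\in L^2(\mu)$ for every $\beta$. The convolution $Z_j=g_j*Z$ has the form (2) with amplitude $\phi_x^j(\omega)=\int g_j(u)e^{-iu^T\omega}\phi_{x-u}(\omega)du$. Taylor's formula gives, for every $N$,
$$\phi_x^j(\omega)=\sum_{|\beta|<N}\frac{(-i2^{-j})^{|\beta|}}{\beta!}(\partial^\beta\chi)(2^{-j}\omega)\,\partial_x^\beta\phi_x(\omega)+O\Big(2^{-jN}\max_{|\beta|=N}\sup_y|\partial_y^\beta\phi_y(\omega)|\Big).\tag{13}$$
Call a sequence *negligible* if it is $O(2^{-jN})$ for every $N$. From now on, $A_j$ and $B_j$ denote the root mean squares of $Z_j$ over $U$ and $V$, and $W_j$ is formed from them with a deterministic $t$. The symbol $e_j$ stands for a summable sequence.

We claim that the power tends to one if, for each $t>0$, some choice of $U,V,\chi,m,\gamma$ gives numbers $u_j\ge0$ with
$$EW_j\ge cu_j-e_j,\qquad EW_j^2\le Ku_j+e_j,\qquad\sum u_j=\infty.\tag{14}$$

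To see this, restrict the stochastic integral for $Z_j$ to the support of $\chi_j$. By (13), the change in mean square is negligible, uniformly in $x$. The resulting variables $W_j^*$ are independent, and $\sum E|W_j-W_j^*|<\infty$ by (12). For a small rational $\tau$, the sum in (5) formed from the $W_j^*$ has mean at least $c\sum_{j\le J}u_j-K$. Its variance is at most $K(1+\sum_{j\le J}u_j)$. So it tends to infinity in probability.

For fixed $j$, as $n\to\infty$, the lattice root mean squares converge in $L^2$ to those of $g_j*(1_DZ)$, by mean-square continuity. These differ negligibly from $A_j$ and $B_j$. Thus the expected absolute difference between the observed sum up to $J$ and the starred sum has an upper limit that is bounded independently of $J$. Letting $n\to\infty$ and then $J\to\infty$ proves consistency for a fixed $t$.

Finally, $\hat\sigma^2\to\int_DZ^2$ in $L^1$. The field does not vanish identically on $D$, since otherwise $\sum E|W_j|<\infty$, contrary to (14). By (7) the limit is then almost surely positive. So for large $n$ the random $t$ lies in a fixed finite set with arbitrarily high probability. This proves the claim.

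**Proof of part (ii):**

Choose $x_0,y_0\in D^\circ$ with $a(x_0,\theta)=a_1e^{i\vartheta_1}$, $a(y_0,\theta)=a_2e^{i\vartheta_2}$ and $a_1>a_2\ge0$. Let $\varepsilon\in(0,1)$, to be fixed below in terms of $a_1$ and $a_2$ alone.

By A.2, there are small cubes $U\ni x_0$ and $V\ni y_0$, and a narrow cone around $\theta$, with the following property. For large $\omega$ in the cone, $\phi_x(\omega)$ is within $\varepsilon$ of $a(x_0,\theta)$ for $x\in U$, and within $\varepsilon$ of $a(y_0,\theta)$ for $x\in V$.

Take finitely many admissible balls inside this cone whose concentric open halves cover the segment from $\theta$ to $2\theta$. The dyadic dilates of these halves cover all large frequencies in some open cone around $\theta$. By A.3, for one of the balls the sequence $v_j=(\int\chi_j^2d\mu)^{1/2}$ is not negligible. Use that ball, and choose $m$ with $v_j\ge2^{-mj}$ infinitely often. Put
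$$\gamma=1,\qquad t_j=t2^{-mj},\qquad u_j=v_j/(v_j+t_j).$$
Then $\sum u_j=\infty$.

The field $Y_j(x)=\int e^{ix^T\omega}\chi_+(2^{-j}\omega)dY(\omega)$ is stationary, complex Gaussian and circularly symmetric. Let $\xi_j$ be the root mean square of $2\operatorname{Re}(e^{i\vartheta_1}Y_j)$ over $U$, and $\xi_j'$ that of $2\operatorname{Re}(e^{i\vartheta_2}Y_j)$ over $V$. Both have second moment $v_j^2$.

Let $x\mapsto z-x$ be the reflection that exchanges $U$ and $V$. The map $Y_j(x)\mapsto e^{-i(\vartheta_1+\vartheta_2)}\overline{Y_j(z-x)}$ preserves the law of $Y_j$ and exchanges $\xi_j$ with $\xi_j'$. Hence $Eh_{t_j}(a_1\xi_j,a_1\xi_j')=0$. Subtracting this quantity,
$$Eh_{t_j}(a_1\xi_j,a_2\xi_j')=E\frac{(a_1-a_2)\xi_j'\,(2a_1\xi_j+t_j)}{(a_1\xi_j+a_2\xi_j'+t_j)(a_1\xi_j+a_1\xi_j'+t_j)}\ge c_1u_j.\tag{15}$$
For the inequality, (7) and Markov's inequality show that $\xi_j$ and $\xi_j'$ both lie within an absolute factor of $v_j$ with probability at least $1/2$. The constant $c_1>0$ depends only on $a_1$ and $a_2$.

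The explicit form of $\chi$ gives $|\partial^\beta\chi|\le K\chi^{1-\epsilon}$ for each $\beta$ and each $\epsilon\in(0,1)$. By Young's inequality, $2^{-j}|\partial^\beta\chi|\le K(2^{-j/2}\chi+2^{-jN})$ for each $N$. Since $\mu$ is finite, (13) now yields, for large $j$,
$$E|A_j-a_1\xi_j|+E|B_j-a_2\xi_j'|\le4\varepsilon v_j+\text{a negligible term}.$$
Apply (12). If $v_j\le t_j$, bound its denominator below by $t_j$. If $v_j>t_j$, discard the event $\xi_j\le\sqrt\varepsilon\,v_j$, which has probability at most $K_1\sqrt\varepsilon$, and bound the denominator below by $a_1\sqrt\varepsilon\,v_j$. In both cases
$$E|W_j-h_{t_j}(a_1\xi_j,a_2\xi_j')|\le K\sqrt\varepsilon\,u_j+e_j,$$
with $K$ depending only on $a_1$. Fix $\varepsilon$ so that $K\sqrt\varepsilon\le c_1/2$. With (15), this gives the first inequality in (14). The second follows from $EW_j^2\le\min\{1,E(A_j+B_j)/t_j\}$.

**Proof of part (iii):**

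*(c) implies (a).* Take $m>\sup s$. We show that $\liminf EW_j>0$, which gives (14) with $u_j=1$.

Suppose $s$ varies on $D$. Choose the cubes with $\max_Us<\min_Vs$, and take any band and $\gamma=1$. The terms of (13) with $\beta\ne0$ are of relative order at most $j2^{-j}$ in $L^2(\mu)$. So $EZ_j(x)^2\asymp2^{j(d-2s(x))}$ uniformly on $D$. By (7) and Markov's inequality, $(B_j+t2^{-mj})/A_j\to0$ in probability. Hence $W_j\to1$ in probability.

Now let $s$ be constant, and let $k$ be the first index for which $p_k$ varies on $D$. We use two standard facts (Hörmander, 1985, Section 18.1). An operator with a symbol of order $o$ maps $H^u$ boundedly into $H^{u-o}$. The adjoint of the operator with symbol $p$ has the expansion $\sum_\beta\partial_\omega^\beta(-i\partial_x)^\beta\bar p/\beta!$.

The covariance operator is self-adjoint, and the $x$-derivatives of $p_l$ vanish on $D$ for $l<k$. Therefore $p_0,\dots,p_k$ are real on $D$. They are also even in $\omega$, because $C$ is real. Moreover $p_0>0$ by B.2.

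Define $p^j$ from $p$ as $\phi^j$ was defined from $\phi$. Then $EZ_j(x)^2=\int\chi_j(\omega)p^j(x,\omega)d\omega$. Put $v_j^2=2^{j(d-2s)}$ and apply (13) to $p$. Uniformly on $D$,
$$v_j^{-2}EZ_j(x)^2=\sum_{l\le k}2^{-jl}\int\chi(\omega)^2p_l(x,\omega)d\omega+O(2^{-j(k+1)}).$$
Since $p_k$ is real, even and dependent on $x$, a narrow band and two small cubes give
$$E(A_j^2-B_j^2)=v_j^22^{-jk}\{c_2+o(1)\},\qquad c_2>0.$$

For $u\in L^2$, we have
$$\operatorname{var}\int uZ_j\le K\|g_j*u\|_{H^{-s}}^2\le Kv_j^22^{-jd}\|u\|_{L^2}^2.$$
Consequently each of $A_j^2$, $B_j^2$ and $A_j^2-B_j^2$ is a weighted sum of independent $\chi_1^2$ variables. The absolute weights are at most $Kv_j^22^{-jd}$, and their sum is at most $Kv_j^2$. It follows that $A_j/v_j$ and $B_j/v_j$ converge in probability to positive constants.

It also follows that $Q_j=2^{jd/2}(A_j^2-B_j^2)/v_j^2$ has bounded variance, and that its largest weight tends to zero. By Lyapunov's theorem, every subsequential limit of $Q_j-EQ_j$ is a centered normal law, possibly degenerate. With $\gamma=2^{d/2}$ we have $W_j=\operatorname{clip}[\{c_3+o_P(1)\}Q_j]$ for some $c_3>0$. Finally, $EQ_j\to\infty$ if $k<d/2$, and $EQ_j\to c_2$ if $k=d/2$. In both cases $\liminf EW_j>0$.

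*(a) implies (b).* If $P$ were equivalent to a stationary Gaussian law, the rejection probability would tend to one under that law too. This contradicts part (i).

*(b) implies (c).* Suppose (c) fails, and put $k=\lfloor d/2\rfloor+1$. As above, $p_0,\dots,p_{k-1}$ are real, even and independent of $x$ on $D$. Choose a smooth, positive, even function $f$ that equals their sum for large $|\omega|$. Then $f\asymp(1+|\omega|^2)^{-s}$, so it is the spectral density of a stationary field. By B.3, both covariance forms are equivalent to $\|u\|_{H^{-s}}^2$ on $C_c^\infty(D^\circ)$.

For $x\in D$, the difference $p-f$ agrees with a symbol of order $-2s-k$ that is compactly supported in $x$. Its operator maps $H^{-s}$ boundedly into the functions in $H^{s+k}$ supported in a fixed compact set. The inclusion of that space in $H^s$ is Hilbert–Schmidt. This follows from Fourier series on a large torus, because $\sum_{l\in\mathbb Z^d}(1+|l|^2)^{-k}<\infty$.

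The two covariance forms thus differ by a Hilbert–Schmidt form. By the Feldman–Hájek theorem, the two laws of $(\int uZ)_{u\in C_c^\infty(D^\circ)}$ are equivalent. Point values on $D$ are mean-square limits of such integrals under both laws. Hence $P$ is essentially stationary. ∎

## References

Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Annals of Statistics*, **38**, 870–893.

Bandyopadhyay, S. and Subba Rao, S. (2017). A test for stationarity for irregularly spaced spatial data. *Journal of the Royal Statistical Society, Series B*, **79**, 95–123.

Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

Bohr, H. and Jessen, B. (1932). One more proof of Kronecker's theorem. *Journal of the London Mathematical Society*, **7**, 274–275.

Bolin, D. and Kirchner, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli*, **29**, 1476–1504.

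Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**, 233–248.

Castruccio, S. (2026). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

de la Peña, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *Annals of Probability*, **27**, 537–564.

Fuentes, M. Modeling and prediction of nonstationary spatial processes. Report, North Carolina State University.

Fuentes, M. (2005). A formal test for nonstationarity of spatial stochastic processes. *Journal of Multivariate Analysis*, **96**, 30–54.

Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III.* Springer, Berlin.

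Juditsky, A. and Nemirovski, A. (2016). Hypothesis testing via affine detectors. arXiv:1604.02576.

Jun, M. and Genton, M. G. (2012). A test for stationarity of spatio-temporal random fields on planar and spherical domains. *Statistica Sinica*, **22**, 1737–1764.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics*, **2**, 125–142.

Lassas, M., Päivärinta, L. and Saksman, E. (2008). Inverse scattering problem for a two dimensional random potential. *Communications in Mathematical Physics*, **279**, 669–703.

Matheron, G. (1989). *Estimating and Choosing.* Springer, Berlin.

Paparoditis, E. (2009). Testing temporal constancy of the spectral structure of a time series. *Bernoulli*, **15**, 1190–1221.

Pillai, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

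Preuß, P., Vetter, M. and Dette, H. (2013). A test for stationarity based on empirical processes. *Bernoulli*, **19**, 2715–2749.

Priestley, M. B. and Subba Rao, T. (1969). A test for non-stationarity of time-series. *Journal of the Royal Statistical Society, Series B*, **31**, 140–149.

Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *Journal of the Society for Industrial and Applied Mathematics*, **8**, 225–248.

Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Physica D*, **58**, 77–94.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, **99**, 250–261.
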